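\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e_1}
\newcommand{\poly}{\mathrm{poly}}

\title{The Approximability of Min Max Generalization\\ via Lipschitz Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min max generalization judges a plan by its worst return over all Lipschitz dynamics and rewards that agree with a batch of transitions. This value is NP-hard to compute, and it has been unknown how close an efficient method can get to it. We answer this question in terms of inflation: a valid lower bound is $\kappa$-tight if some system that agrees with the data does no better once the Lipschitz constants are multiplied by $\kappa$. Let $N$ be the number of transitions plus the horizon, and let $d\le\sqrt N$ be the state dimension. Unless $\mathrm P=\mathrm{NP}$, the best factor achievable in polynomial time satisfies $\ln\kappa=\Theta(a+\sqrt a)$, where $a=(\ln N)/d$. For $d=O(\log N)$ this order is attained by Lipschitz value iteration. The idea is to store the pessimism of the value envelopes in one extra state coordinate, and then hide that coordinate in the original space. For every fixed horizon, we also give a polynomial-time approximation scheme in all dimensions.
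\end{abstract}

\section{Introduction}

In batch reinforcement learning (RL), a decision maker has to commit to a plan using only transitions recorded in the past. When failure is expensive, the relevant quantity is the return that the plan is guaranteed to collect. For deterministic systems, \citet{f11} formalized this as \emph{min max generalization}: find the smallest return over all Lipschitz dynamics and rewards that reproduce the data, and choose the plan for which it is largest.

\citet{f13} proved that the inner minimization is NP-hard, already with two stages, and proposed two polynomial-time relaxations. The available guarantees compare relaxations with each other, or bound their error by the covering radius of the sample. They leave open how far any efficient bound must be from the true worst case. This matters most when the data do not cover the state space.

We approach this problem through the \emph{Lipschitz value iteration} of \citet{tang20}. Their observation is that the Lipschitz value functions compatible with the data have a pointwise envelope, so that a search over an infinite-dimensional class reduces to a Bellman recursion on the sample. They place the Lipschitz assumption on the value function. Vector-valued dynamics have no such envelope, and the recursion may look far too pessimistic for them, since its penalties can grow exponentially with the horizon. We show that this pessimism is realized by an actual system with larger Lipschitz constants.

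The required inflation is at most $3+6N^{2/d}$, where $N$ is the number of transitions plus the horizon and $d$ is the dimension. When $d\gg\log N$, a semidefinite version of the argument reduces it to $1+O(\sqrt{(\log N)/d})$. Both results have the optimal order: inflation $N^{c/d}$ in the first regime, and $1+c\sqrt{(\log N)/d}$ in the second, are NP-hard. In this sense the problem becomes easier as the dimension grows. For a fixed horizon, which includes the two-stage case, inflation $1+\varepsilon$ is achievable in every dimension.

\noindent\textbf{Related Work}\quad
The closest work is \citet{f13}, whose hardness proof concerns the exact value and lets the dimension grow. For a finite horizon, the envelope recursion computes the ``cautious generalization'' bound of \citet{f10}. That bound, its validity and its use for planning are theirs. Our contribution to it is the tightness guarantee.

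Several of our tools are standard elsewhere. Gram matrix formulations of worst-case trajectories appear in performance estimation \citep{taylor17}, and our semidefinite program is in the spirit of the Lagrangian relaxation of \citet{f13}. Our rounding follows \citet{jl84}. See \citet{so08} for its use in rank reduction, and \citet{haines13} for randomized rounding in the related maxmin dispersion problem. Factors $N^{\Theta(1/d)}$ also govern the approximability of metric embeddings into $\R^d$ \citep{ms10}. Our reductions treat unknown transitions as variables, as in hardness proofs for automata identification \citep{gold78}.

\section{Background and Problem Settings}

\textbf{Deterministic Batch Setting}\quad
The state space is $\R^d$ with the Euclidean norm, and the action set is finite. The data are $n$ transitions $(x_i,r_i,y_i)$, each listing a state, a reward and a next state. The set $D_u\subseteq[n]$ indexes those recorded under action $u$ and is nonempty. We write
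\[
\delta_u(x)=\min_{i\in D_u}\|x-x_i\|.
\]
We are given constants $L,\eta>0$. For $\kappa\ge1$, a \emph{$\kappa$-system} consists of $\kappa L$-Lipschitz maps $f_u:\R^d\to\R^d$ and $\kappa\eta$-Lipschitz rewards $\rho_u:\R^d\to\R$ such that $f_u(x_i)=y_i$ and $\rho_u(x_i)=r_i$ for all $i\in D_u$. We assume that a $1$-system exists.

\textbf{Min Max Generalization}\quad
Fix an initial state $s_0$ and a plan $u_0,\dots,u_{T-1}$. Define
\[
V(\kappa)=\inf_{\kappa\text{-systems}}\ \sum_{t=0}^{T-1}\rho_{u_t}(s_t),
\qquad s_{t+1}=f_{u_t}(s_t).
\]
The function $V$ is nonincreasing, and $V(1)$ is the value studied by \citet{f13}. Throughout, $N=n+T$ and $a=(\ln N)/d$. Inputs are rational, and running time is measured in bit operations.

\textbf{Measuring Tightness}\quad
A ratio of returns is not a useful measure, because adding a constant to the rewards changes it arbitrarily. We measure the error in the Lipschitz constants.

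\begin{mydef}
A number $B$ is a \emph{$\kappa$-tight bound} if $V(\kappa)\le B\le V(1)$.
\end{mydef}

Such a bound is always valid, and it could not be improved if the constants were $\kappa$ times larger. The data give no upper bound on the true constants, so in practice they are chosen with a safety factor anyway. Section~\ref{sec:error} converts inflation into an ordinary error bound. Upper bounds on the return follow by negating the rewards.

\section{Main Method}

We first reduce the problem to finitely many variables, then analyze the algorithms, and finally show that their guarantees have the optimal order. All proofs are in the appendix.

\subsection{Optimization Framework}

A \emph{$\kappa$-path} is a sequence $s_0,\dots,s_{T-1}$, starting at the given state, such that for all $t,t'\le T-2$,
\begin{align}
\|s_{t+1}-y_i\|&\le\kappa L\|s_t-x_i\| &&\text{for } i\in D_{u_t},\label{eq:c1}\\
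\|s_{t+1}-s_{t'+1}\|&\le\kappa L\|s_t-s_{t'}\| &&\text{if } u_t=u_{t'},\ t\ne t'.\label{eq:c2}
\end{align}
The lower envelope of the observed rewards is the worst reward function at all states simultaneously. This removes the rewards from the search.

\begin{pro}\label{pro:path}
$V(\kappa)$ is attained, and it equals the minimum over $\kappa$-paths of
\[
\Phi_\kappa(s)=\sum_{t=0}^{T-1}\max_{i\in D_{u_t}}\big(r_i-\kappa\eta\|s_t-x_i\|\big).
\]
\end{pro}

This is the program of \citet{f13} with its reward variables eliminated. It is nonconvex, and \eqref{eq:c2} couples distant time steps.

\subsection{Tightness of Lipschitz Value Iteration}

Set $\eta_T=0$ and $\eta_t=\eta+L\eta_{t+1}$. In any $1$-system, the return from time $t$ onward is an $\eta_t$-Lipschitz function of the state. Algorithm~\ref{alg:lvi} uses only this fact.

\begin{algorithm}[h]
\caption{Finite-Horizon Lipschitz Value Iteration}\label{alg:lvi}
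\begin{algorithmic}
\STATE \textbf{Initialize} $Q_T\equiv0$.
\FOR{$t=T-1,\dots,0$}
\STATE Set $q_{t,i}=r_i+Q_{t+1}(y_i)$ for $i\in D_{u_t}$.
\STATE Let $Q_t(x)=\max_{i\in D_{u_t}}\big(q_{t,i}-\eta_t\|x-x_i\|\big)$.
\ENDFOR
\STATE \textbf{Return} $Q_0(s_0)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:lvi}
On every instance, $Q_0(s_0)$ is a $(3+6N^{2/d})$-tight bound.
\end{thm}

The factor does not depend on $L$, and it is at most $15$ once $d\ge2\log_2N$. To prove the theorem, we attach a height $h$ to the state $p$ and update it by $h\mapsto L(h+\delta_u(p))$. The height accumulates the distances to the data with exactly the weights that appear in $\eta_t$. A reward that decreases with height therefore pays every penalty in the recursion. We then map $(p,h)$ to $p+h\theta$, for a vector $\theta$ that keeps the relevant points apart.

\subsection{Refinements for High Dimensions and Short Horizons}

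With vector-valued heights, the best lift can be found by convex optimization. In high dimension it can be mapped back almost isometrically.

\begin{thm}\label{thm:sdp}
There is a deterministic polynomial-time algorithm that, given a rational $\varepsilon\in(0,1]$ and an instance with $d\ge4000\,\varepsilon^{-2}\ln N$, returns a $(1+\varepsilon)$-tight bound.
\end{thm}

In all smaller dimensions, a net of directions has polynomial size for fixed accuracy. Combining the two cases gives an approximation scheme.

\begin{thm}\label{thm:ptas}
For every fixed $T$ and $\varepsilon>0$, a $(1+\varepsilon)$-tight bound can be computed in deterministic polynomial time, with $d$ part of the input.
\end{thm}

\subsection{Hardness Analysis}

When the horizon and the action set can grow, a plan can consult the same unknown transition many times. Constraint \eqref{eq:c2} then forces the answers to agree.

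\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $d(N)$ be any polynomial-time computable integer function with $1\le d(N)\le\sqrt N$. On instances of dimension $d(N)$, it is NP-hard to compute an $\exp(c(a+\sqrt a))$-tight bound. For each fixed $d$, including $d=1$, it is NP-hard to compute an $\lfloor N^{1/(6d)}\rfloor$-tight bound.
\end{thm}

\begin{cor}\label{cor:main}
For an absolute constant $C$, an $\exp(C(a+\sqrt a))$-tight bound can be computed in deterministic polynomial time on every instance. Hence, unless $\mathrm P=\mathrm{NP}$, the best inflation achievable in polynomial time for $d\le\sqrt N$ satisfies
\[
\ln\kappa=\Theta\left(\frac{\ln N}{d}+\sqrt{\frac{\ln N}{d}}\right).
\]
\end{cor}

\section{Practical Considerations}

\subsection{Choosing the Plan}

Write $V^{\mathbf u}$ for the value of a plan $\mathbf u$. Suppose that each $B^{\mathbf u}$ is $\kappa$-tight and that $\hat{\mathbf u}$ maximizes $B^{\mathbf u}$. Then
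\[
V^{\hat{\mathbf u}}(1)\ \ge\ \max_{\mathbf u}B^{\mathbf u}\ \ge\ \max_{\mathbf u}V^{\mathbf u}(\kappa).
\]
For Algorithm~\ref{alg:lvi}, the maximizing plan is found by letting $i$ range over all of $[n]$ at every step \citep{f10}. This solves the full min max problem with inflation $3+6N^{2/d}$. For fixed $T$, we can enumerate the at most $n^T$ plans, and Theorem~\ref{thm:ptas} gives inflation $1+\varepsilon$.

\subsection{From Inflation to Error in the Return}\label{sec:error}

Let $W$ be the difference between the largest and smallest returns of $1$-systems, that is, the width of the exact interval. Let $\Lambda=1+L+\dots+L^{T-1}$.

\begin{pro}\label{pro:error}
Suppose that the data agree with a system whose constants are $(1-\sigma)L$ and $(1-\sigma)\eta$, where $0<\sigma\le1$. If $0<\varepsilon\le\min(\sigma,1/T)$, then every $(1+\varepsilon)$-tight bound $B$ satisfies
\[
0\le V(1)-B\le\frac{5\varepsilon\Lambda}{\sigma^2}\,W.
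\]
\end{pro}

For fixed $T$, $L$ and $\sigma$, both endpoints of the exact interval can thus be computed in polynomial time to within any fixed fraction of its width.

\section{Conclusion}

We determined how well the worst-case return in min max generalization can be approximated in polynomial time, up to a constant factor in the logarithm of the inflation. Lipschitz value iteration has the optimal order up to logarithmic dimension, and a semidefinite lift has the optimal order beyond it. We have not determined the exact exponent in fixed dimension, which lies between $1/(6d)$ and $2/d$. Our hardness results concern the evaluation of a given plan and use a growing action set.

\paragraph{Broader Impact}
This work is theoretical. Its guarantees assume deterministic dynamics and valid Lipschitz constants, and both assumptions need independent support before the bounds are used to certify safety.

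\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs for the Algorithms}

We write $\poly$ for a polynomial in the input length, and $\e$ for the first coordinate vector.

\subsection{Basic Lemmas}

\begin{proof}[Proof of Proposition~\ref{pro:path}]
The trajectory of a $\kappa$-system is a $\kappa$-path, and each of its rewards is at least the corresponding term of $\Phi_\kappa$.

Conversely, take a $\kappa$-path and an action $u$. Assign $x_i\mapsto y_i$ for $i\in D_u$, and $s_t\mapsto s_{t+1}$ for all $t\le T-2$ with $u_t=u$. By \eqref{eq:c1}, \eqref{eq:c2} and the existence of a $1$-system, this map is well defined and $\kappa L$-Lipschitz. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant \citep{k34}, which gives $f_u$. The function $\rho_u(x)=\max_{i\in D_u}(r_i-\kappa\eta\|x-x_i\|)$ is $\kappa\eta$-Lipschitz and interpolates the data. The resulting system has return $\Phi_\kappa(s)$.

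Finally, the $\kappa$-paths form a nonempty compact set and $\Phi_\kappa$ is continuous, so the minimum is attained.
\end{proof}

If $s_0=x_i$ for some $i\in D_{u_0}$, then every system first earns $r_i$ and moves to $y_i$, and we can remove this step. Repeating this either determines the return exactly or leaves a \emph{reduced} instance, in which $\delta_0:=\delta_{u_0}(s_0)>0$. Then $\delta_0\ge2^{-\poly}$, and $N$ has not increased. In all statements about running time we assume that the instance is reduced.

\begin{lem}\label{lem:precision}
Let $\lambda>1$ be a rational of polynomial length. Suppose that some $S\in[V(\kappa),V(\lambda)]$ can be computed to any accuracy $2^{-\poly}$ in polynomial time. Then a rational $\kappa$-tight bound can be computed in polynomial time.
\end{lem}

\begin{proof}
An optimal $1$-path is a $\lambda$-path. Passing from $\Phi_1$ to $\Phi_\lambda$ increases no term, and it lowers the first term by at least $(\lambda-1)\eta\delta_0$. Hence $V(\lambda)\le V(1)-g$ for a computable rational $g\ge2^{-\poly}$. Compute $S$ to within $g/2$ and add $g/2$. The result lies in $[S,S+g]\subseteq[V(\kappa),V(1)]$.
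\end{proof}

\begin{lem}\label{lem:net}
Let $1/\zeta$ be a positive integer. The unit ball of $\R^k$ contains a rational $\zeta$-net of at most $(17/\zeta)^k$ points, which can be listed in time polynomial in this bound.
\end{lem}

\begin{proof}
Take the points of the grid of mesh $\zeta/\lceil\sqrt k\rceil$ that lie in the ball. Rounding each coordinate toward zero shows that they form a $\zeta$-net. They correspond to integer vectors of $\ell_1$ norm at most $2k/\zeta$, whose number is at most
\[
2^k\binom{2k/\zeta+k}{k}\le(6e/\zeta)^k.
\]
They can be listed one coordinate at a time.
\end{proof}

\subsection{Tightness of Lipschitz Value Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:lvi}]
\textbf{Validity.}
Fix a $1$-system $(f,\rho)$, and let $J_t(x)$ be its return from state $x$ at time $t$, with $J_T=0$. Then $J_t$ is $\eta_t$-Lipschitz. If $Q_{t+1}\le J_{t+1}$, then $q_{t,i}\le J_t(x_i)$ for $i\in D_{u_t}$, and so $Q_t\le J_t$. By induction, $Q_0(s_0)\le V(1)$.

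\textbf{The cost of the envelopes.}
Let $p_t$ be the trajectory of this system and put $\delta_t=\delta_{u_t}(p_t)$. Choose $i\in D_{u_t}$ with $\|p_t-x_i\|=\delta_t$. Since $Q_{t+1}$ is $\eta_{t+1}$-Lipschitz,
\[
Q_t(p_t)\ge r_i+Q_{t+1}(y_i)-\eta_t\delta_t
\ge\rho_{u_t}(p_t)+Q_{t+1}(p_{t+1})-(\eta+L\eta_{t+1}+\eta_t)\delta_t.
\]
The last coefficient equals $2\eta_t$. Summing over $t$ gives
\begin{equation}\label{eq:cost}
Q_0(s_0)\ge\sum_t\rho_{u_t}(p_t)-2\sum_t\eta_t\delta_t.
\end{equation}

\textbf{Lifting.}
Give $\R^d\times\R$ the norm $|(p,h)|_+=\|p\|+|h|$, and define
\[
F_u(p,h)=\big(f_u(p),\,L(h+\delta_u(p))\big),\qquad
P_u(p,h)=\rho_u(p)-2\eta(h+\delta_u(p)).
\]
As $\delta_u$ is $1$-Lipschitz, $F_u$ is $2L$-Lipschitz and $P_u$ is $3\eta$-Lipschitz. For $i\in D_u$ we have $F_u(x_i,0)=(y_i,0)$ and $P_u(x_i,0)=r_i$.

The trajectory $\hat s_t=(p_t,h_t)$ of $F$ from $(s_0,0)$ satisfies $h_t+\delta_t=\sum_{j\le t}L^{t-j}\delta_j$. Therefore $\eta\sum_t(h_t+\delta_t)=\sum_j\eta_j\delta_j$, and \eqref{eq:cost} becomes
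\begin{equation}\label{eq:lift}
\sum_tP_{u_t}(\hat s_t)\le Q_0(s_0).
\end{equation}

\textbf{Returning to $\R^d$.}
Consider the $N$ points $\hat s_0,\dots,\hat s_{T-1}$ and $(x_i,0)$. Let $\theta$ be uniform in the unit ball of $\R^d$, and let $\tau=N^{-2/d}$. For a difference $(v,h)$ of two of these points, the event $\|v+h\theta\|<\tau|h|$ is empty if $h=0$. Otherwise it confines $\theta$ to a ball of radius $\tau$, so it has probability at most $N^{-2}$. There are fewer than $N^2$ pairs, so some $\theta$ avoids all these events. For this $\theta$ and every such difference,
\[
|(v,h)|_+\le\|v+h\theta\|+2|h|\le K\|v+h\theta\|,\qquad K=1+2N^{2/d}.
\]
Also, $\|v+h\theta\|\le|(v,h)|_+$ for all vectors $(v,h)$.

Put $s_t=p_t+h_t\theta$. For $i\in D_{u_t}$ and $t\le T-2$,
\[
\|s_{t+1}-y_i\|\le|\hat s_{t+1}-(y_i,0)|_+\le2L|\hat s_t-(x_i,0)|_+\le2KL\|s_t-x_i\|.
\]
The same chain of inequalities proves \eqref{eq:c2} with factor $2K$, so $s$ is a $3K$-path. Moreover, for every $t$ and $i\in D_{u_t}$,
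\[
r_i-3K\eta\|s_t-x_i\|\le r_i-3\eta|\hat s_t-(x_i,0)|_+\le P_{u_t}(\hat s_t).
\]
Proposition~\ref{pro:path} and \eqref{eq:lift} now give $V(3K)\le\Phi_{3K}(s)\le Q_0(s_0)$.
\end{proof}

\subsection{High Dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\lambda=1+\varepsilon/3$. Place the data and $s_0$ at height zero in the Euclidean space $\R^d\times\R^T$. Let $S$ be the minimum of $\Phi_\lambda$ over $\lambda$-paths $\hat s_t=(p_t,h_t)$ in this larger space. Clearly $S\le V(\lambda)$. We verify the other two hypotheses of Lemma~\ref{lem:precision}.

\textbf{The inequality $V(1+\varepsilon)\le S$.}
Let $G$ be a $d\times T$ matrix of independent $\mathcal N(0,1/d)$ entries, and let $\xi=\varepsilon/9$. Fix $(v,h)$. By the standard Gaussian and chi-squared tail bounds, with probability at least $1-4e^{-d\xi^2/8}$,
\[
|\langle v,Gh\rangle|\le\xi\|v\|\|h\|
\qquad\text{and}\qquad
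\big|\|Gh\|^2-\|h\|^2\big|\le\xi\|h\|^2.
\]
In that case $\|v+Gh\|^2$ lies within a factor $1\pm2\xi$ of $\|v\|^2+\|h\|^2$.

An optimal path and the points $x_i,y_i$ determine fewer than $2N^2$ differences. Since $d\xi^2/8\ge6\ln N$ and $N\ge2$, the total failure probability is at most $8N^{-4}<1$. Fix a $G$ that works for all of them, and set $s_t=p_t+Gh_t$. We have
\[
\lambda\sqrt{\frac{1+2\xi}{1-2\xi}}\le\lambda(1+3\xi)\le1+\varepsilon.
\]
Thus $s$ is a $(1+\varepsilon)$-path with $\Phi_{1+\varepsilon}(s)\le S$.

\textbf{Computing $S$.}
Use as variables the matrix $X$ with columns $p_1,\dots,p_{T-1}$, the Gram matrix $Z$ of $\hat s_1,\dots,\hat s_{T-1}$, and numbers $z_0,\dots,z_{T-1}\le2+\max_ir_i$. A pair $(X,Z)$ comes from a lifted sequence exactly when
\[
\begin{pmatrix}I&X\\X^\top&Z\end{pmatrix}\succeq0.
\]
All squared distances are affine in $(X,Z)$, so \eqref{eq:c1} and \eqref{eq:c2} become linear after squaring. Add the convex constraints
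\[
\max(r_i-z_t,0)^2\le\lambda^2\eta^2\|\hat s_t-(x_i,0)\|^2,\qquad i\in D_{u_t}.
\]
Then $S$ is the minimum of $\sum_tz_t$ over a convex set with a polynomial-time separation oracle. The ellipsoid method computes such a minimum to accuracy $2^{-\poly}$ in polynomial time, provided that the set lies within distance $2^{\poly}$ of the origin and contains a ball of radius $2^{-\poly}$ \citep{gls88}. The first condition follows by iterating \eqref{eq:c1}.

For the second, take a $1$-system $(f,\rho)$, let $\alpha=\varepsilon L/6$, and follow the maps
\[
(p,h)\mapsto\Big(f_u(p),\ \alpha\big(\delta_u(p),h^{(1)},\dots,h^{(T-1)}\big)\Big)
\]
from $(s_0,0)$. These maps agree with the data and are $(1+\varepsilon/6)L$-Lipschitz. For $t\ge1$, the $t$-th coordinate of $h_t$ is $\alpha^t\delta_0$, and its later coordinates vanish. Hence every distance on the right of \eqref{eq:c1} and \eqref{eq:c2} is at least $\delta_0\min(1,\alpha)^T$. As $1+\varepsilon/6<\lambda$, all these constraints have slack at least $2^{-\poly}$. Add a sufficiently small multiple $2^{-\poly}I$ to $Z$, and take $z_t=1+\max_ir_i$. This point is the center of a feasible ball of radius $2^{-\poly}$.
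\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $a\le1/16000$, apply Theorem~\ref{thm:sdp} with a rational $\varepsilon$ between $\sqrt{4000a}$ and $2\sqrt{4000a}$. Otherwise run Algorithm~\ref{alg:lvi} with constants $2L$ and $2\eta$. By Theorem~\ref{thm:lvi}, its value lies in $[V(6+12e^{2a}),V(2)]$, and it can be evaluated to accuracy $2^{-\poly}$ in polynomial time. Lemma~\ref{lem:precision} applies, and $\ln(6+12e^{2a})=O(a)$ in this range. The matching lower bound is Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Short Horizons}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
We may assume that $1/\varepsilon$ is an integer and, by Theorem~\ref{thm:sdp}, that $d=O(\varepsilon^{-2}\ln N)$. Put $\lambda=1+\varepsilon/3$ and $\zeta=\varepsilon/(9\cdot2^T)$. The $\zeta$-net of the unit ball of $\R^d$ from Lemma~\ref{lem:net} has polynomial size.

Call a sequence \emph{special} if $s_t=b_t+\ell_t\theta_t$ for every $t\ge1$. Here $\ell_t\in\R$, the vector $\theta_t$ is a net point, and the anchor $b_t$ is one of the points $x_i$, $y_i$, $s_0,\dots,s_{t-1}$. Let $S$ be the infimum of $\Phi_{1+\varepsilon}$ over special $(1+\varepsilon)$-paths. Then $S\ge V(1+\varepsilon)$.

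To see that $S\le V(\lambda)$, take an optimal $\lambda$-path $s$. We build a special sequence $\tilde s$, leaving the data and $s_0$ fixed. Let $b$ be the admissible anchor nearest to $s_t$. Choose $\tilde s_t=\tilde b+\ell_t\theta_t$ with $\|\ell_t\theta_t-(s_t-b)\|\le\zeta\|s_t-b\|$. Suppose that all difference vectors between admissible anchors have been preserved with relative error at most $\zeta_{t-1}$, where $\zeta_0=0$. For any admissible anchor $b'$,
\[
\|(\tilde s_t-\tilde b')-(s_t-b')\|
\le\zeta\|s_t-b\|+\zeta_{t-1}\|b-b'\|
\le(\zeta+2\zeta_{t-1})\|s_t-b'\|.
\]
The final relative error is therefore at most $2^T\zeta=\varepsilon/9$. Since $\lambda(1+\varepsilon/9)/(1-\varepsilon/9)\le1+\varepsilon$, the sequence $\tilde s$ is a $(1+\varepsilon)$-path, and $\Phi_{1+\varepsilon}(\tilde s)\le\Phi_\lambda(s)$.

There are polynomially many choices of anchors and net points. For each choice, whether the objective can be at most a given rational is an existential sentence in at most $2T$ real variables, namely the $\ell_t$ and the rewards. It is a Boolean combination of polynomially many quadratic inequalities. Such sentences are decidable in polynomial time when the number of variables is fixed \citep{r92}. As $|S|\le2^{\poly}$, bisection computes $S$ to the accuracy required by Lemma~\ref{lem:precision}.
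\end{proof}

\subsection{Error in the Return}

\begin{proof}[Proof of Proposition~\ref{pro:error}]
Let $(f,\rho)$ attain $V(1+\varepsilon)$, and let $(f^0,\rho^0)$ be the system in the hypothesis. With $\theta=\varepsilon/\sigma$, the mixture
\[
(f',\rho')=(1-\theta)(f,\rho)+\theta(f^0,\rho^0)
\]
is a $1$-system. All three systems agree on the data, so $\|f'_u-f_u\|\le3\theta L\delta_u$ and $|\rho'_u-\rho_u|\le3\theta\eta\delta_u$ pointwise.

Let $s'_t$ be the trajectory of $f'$, and let $\Delta=\sum_t\delta_{u_t}(s'_t)$. The return $J_t$ of $(f,\rho)$ from time $t$ has Lipschitz constant at most $(1+\varepsilon)^T\eta_t\le e\eta_t$. Telescoping along $s'$ gives
\begin{align*}
V(1)-V(1+\varepsilon)
&\le\sum_t\Big[(\rho'_{u_t}-\rho_{u_t})(s'_t)+J_{t+1}(f'_{u_t}(s'_t))-J_{t+1}(f_{u_t}(s'_t))\Big]\\
&\le3e\theta\eta\Lambda\Delta.
\end{align*}
Both $(f',\rho^0+\sigma\eta\delta)$ and $(f',\rho^0-\sigma\eta\delta)$ are $1$-systems, so $W\ge2\sigma\eta\Delta$. The claim follows from $3e/2<5$.
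\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

We use the following theorem of \citet{p94}. For some constant $\mu>0$, it is NP-hard to distinguish $3$-colorable graphs (YES instances) from graphs in which every $3$-coloring leaves at least a $\mu$ fraction of the edges monochromatic (NO instances). We take $\mu\le1$ rational.

Let the graph have $M$ vertices, none isolated, and edge set $E$. We may assume that $M$ is large. Set $N=M^{10}$ and $d=d(N)$. We build an instance with $n+T\le N$, and pad it to size $N$ with unused actions.

In both constructions below, $s_0=0$ and $\eta=1$. Give the two endpoints of each edge the signs $+$ and $-$. The plan consists of two \emph{episodes} per edge, one for each endpoint. We distinguish the cases $a\ge a_0$ and $a<a_0$, for a constant $a_0$ chosen below.

\subsection{Low Dimensions: $a\ge a_0$}

\textbf{Construction.}\quad
Set
\[
\kappa=\lfloor N^{1/(6d)}\rfloor,\qquad
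L=\lceil400\kappa/\mu\rceil,\qquad
\zeta=\frac1{32\kappa^2L^2},\qquad
\nu=2\kappa L\zeta=\frac1{16\kappa L}.
\]
Each vertex $v$ has an action $\mathsf{read}_v$ with the single transition $-\e/L\mapsto0$. Each edge $vw$ has an action $\mathsf{edge}_{vw}$ with the single transition $3\e/L\mapsto0$. These transitions have reward $0$.

Let $\mathrm{st}:\R\to[-1,1]$ equal $j$ on $[j-\frac14,j+\frac14]$ for $j\in\{-1,0,1\}$. Extend it linearly between these intervals and constantly beyond them. Three further actions are \emph{tabulated}: their data are the values of the following functions on a $\zeta$-net of the ball of radius $6\kappa$ about the origin.
\begin{center}
\begin{tabular}{lll}
\toprule
Action & Nominal next state & Nominal reward\\
\midrule
$\mathsf{round}$ & $(2/L)\,\mathrm{st}(x^{(1)})\,\e$ & $\mathrm{dist}(x^{(1)},\{-1,0,1\})$\\
$\mathsf{check}_\pm$ & $0$ & $|x^{(1)}\mp1|$\\
\bottomrule
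\end{tabular}
\end{center}
The nominal maps are $L$-Lipschitz and the nominal rewards are $1$-Lipschitz, so a $1$-system exists. The episode for the endpoint $v$ of $vw$ with sign $\pm$ is
\[
\mathsf{read}_v,\quad\mathsf{round},\quad\mathsf{edge}_{vw},\quad\mathsf{check}_\pm.
\]

By Lemma~\ref{lem:net}, each table has at most $(C_1\kappa^5)^d$ entries, where $C_1$ depends only on $\mu$. Fix $a_0\ge\max(12,15\ln C_1)$. Then each table has at most $N^{1/15+5/6}=N^{0.9}$ entries, and $n+T\le N$. Also,
\[
\ln\kappa\ge a/12\ge(a+\sqrt a)/24.
\]

\textbf{YES instances.}\quad
Let $\chi$ be a proper coloring with colors $-1,0,1$. Let $\mathsf{read}_v$ send $0$ to $\chi(v)\e$. For an edge with positive endpoint $v$ and negative endpoint $w$, let $\mathsf{edge}_{vw}$ send $2\chi(v)\e/L$ to $\e$ and $2\chi(w)\e/L$ to $-\e$. These two inputs are at least $2/L$ apart, and each is at least $1/L$ from the recorded input. So these maps are $L$-Lipschitz, and they extend to $\R^d$. Give these actions reward $0$ everywhere, and use the nominal functions for the tabulated actions. The return is $0$, so $V(1)\le0$.

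\textbf{NO instances.}\quad
Consider any $\kappa$-system. At a state of norm at most $6\kappa$, a tabulated action has next state within $\nu$ of its nominal value, and reward within $2\kappa\zeta$ of its nominal value.

Suppose that an episode starts within $\nu$ of $0$, as the first one does. Then $\mathsf{read}$ is applied within $6/L$ of its recorded input, so its output has norm at most $6\kappa$. The output of $\mathsf{round}$ is then within $5/L+\nu\le6/L$ of the recorded input of $\mathsf{edge}$. So the output of $\mathsf{edge}$ has norm at most $6\kappa$, and $\mathsf{check}$ returns to within $\nu$ of $0$. By induction this holds in every episode. Assigning nominal reward $0$ to $\mathsf{read}$ and $\mathsf{edge}$, we see that every reward is at least its nominal value minus $6\kappa/L$.

Any two outputs of $\mathsf{read}_v$ differ by at most $2\kappa L\nu=1/8$. Color $v$ by an element of $\{-1,0,1\}$ nearest to the first coordinate of the first such output. We claim that a monochromatic edge, say of color $j$, collects nominal reward at least $1/8$ in its two episodes.

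Otherwise, both outputs of $\mathsf{read}$ have first coordinate within $1/8$ of a color. That color is within $1/4$ of the first coordinate of the vertex's first output, so it is $j$. Both applications of $\mathsf{round}$ then have the same nominal next state. The two inputs of $\mathsf{edge}$ differ by at most $2\nu$, and its two outputs differ by at most $1/8$. The two nominal rewards of $\mathsf{check}$ therefore sum to at least $15/8$, a contradiction.

Nominal rewards are nonnegative, and each edge takes eight steps. Hence
\[
V(\kappa)\ge|E|\left(\frac\mu8-\frac{48\kappa}L\right)>0.
\]
A $\kappa$-tight bound is thus positive exactly on NO instances. For fixed $d$, we have $a\ge a_0$ once $M$ is large, so this also proves the last assertion of the theorem.

\subsection{High Dimensions: $a<a_0$}

\textbf{Construction.}\quad
Here $d>(\ln N)/a_0\ge3$. Write $x_\perp$ for the component of $x$ orthogonal to the plane of the first two coordinates. Set
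\[
k=\min\{d,\lfloor(\ln N)/20\rfloor\},\qquad\beta=\sqrt{k/(2d)}.
\]
Since $a<a_0$, we have $\beta=\Omega(a+\sqrt a)$.

Split the last $d-2$ coordinates into at most $2d/k$ blocks of size at most $k$. Let $\mathcal C$ consist of $0$ and a $\frac12$-net of the unit ball of each block. Then $|\mathcal C|\le1+34^kd\le2N^{0.68}$. For any $x$, some block of $x_\perp$ has norm at least $\beta\|x_\perp\|$. Choosing a net point near the opposite direction gives
\begin{equation}\label{eq:block}
\max_{c\in\mathcal C}\big(-2\langle x,c\rangle\big)\ge\beta\|x_\perp\|.
\end{equation}

From now on, the constants in $O(\cdot)$ are absolute. We choose a small constant $\tau>0$ depending on $\mu$, and then a small constant $c_2\le\min(\tau,1/10)$ depending on $\mu$ and $\tau$. Let
\[
L=\tfrac12,\qquad\kappa=1+\varepsilon,\qquad\varepsilon\in[c_2\beta/2,\,c_2\beta]\text{ rational}.
\]
Let $m=O(\log N)$ be the least integer with $(3/4)^m\le\varepsilon/2$. Rational points are dense in the circle, so we can fix rational unit vectors $\omega_\pm$ in the plane with
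\[
\sqrt3-\tau\le\|\omega_+-\omega_-\|\le\sqrt3.
\]
All recorded rewards are $0$, and the recorded transitions are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Action & Transitions\\
\midrule
$\mathsf{read}_v$ & $2(c-\e)\mapsto c$ for every $c\in\mathcal C$\\
$\mathsf{edge}_{vw}$ & $0\mapsto0$\\
$\mathsf{check}_\pm$ & $-\omega_\pm/2\mapsto0$\\
$\mathsf{shrink}$ & $0\mapsto0$\\
\bottomrule
\end{tabular}
\end{center}
The data of each action are $L$-Lipschitz. An episode consists of $\mathsf{read}_v$, $\mathsf{edge}_{vw}$, $\mathsf{check}_\pm$ and then $m$ steps of $\mathsf{shrink}$. Every occurrence of $\mathsf{check}$ or $\mathsf{shrink}$ uses a fresh copy of that action. We have $n+T\le M|\mathcal C|+O(M^2m)\le N$.

Call the sum of $\delta_{u_t}(s_t)$ over an episode its \emph{gain}. By Proposition~\ref{pro:path}, $V(\kappa)$ is $-\kappa$ times the largest total gain of a $\kappa$-system, and $V(1)$ is minus the largest total gain of a $1$-system.

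\textbf{YES instances.}\quad
Represent the three colors by unit vectors in the plane at mutual distance $\sqrt3$, and let $\chi$ be a proper coloring. In the episode of $v$ with sign $\pm$, visit the states
\[
0,\quad\chi(v),\quad\omega_\pm/2,\quad2^{-1}\e,\ \dots,\ 2^{-m}\e,
\]
and then return to $0$. This is a $1$-path. The constraints of $\mathsf{read}$ hold because $\|\chi(v)-c\|=\|c-\e\|$. Constraint \eqref{eq:c2} for $\mathsf{edge}$ holds because $\|\omega_+-\omega_-\|\le\sqrt3$. The remaining constraints are immediate. Each episode has gain $2+1+1+(1-2^{-m})\ge5-\varepsilon$, so
\begin{equation}\label{eq:yes}
V(1)\le-|E|(10-2\varepsilon).
\end{equation}

\textbf{NO instances.}\quad
Consider any $\kappa$-system. Suppose that an episode starts within $\varepsilon$ of $0$. Let $b$ and $z$ be the outputs of $\mathsf{read}$ and $\mathsf{edge}$, and put $g=\|z+\omega_\pm/2\|$. For every $c\in\mathcal C$,
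\[
\|b-c\|\le\kappa\big(\sqrt{1+\|c\|^2}+\varepsilon/2\big).
\]
Squaring and using \eqref{eq:block}, we get
\begin{equation}\label{eq:flat}
\|b\|^2+\beta\|b_\perp\|\le1+O(\varepsilon).
\end{equation}
Taking $c=0$ gives $\|b\|\le1+2\varepsilon$, and hence $\|z\|\le\frac12+2\varepsilon$ and $g\le1+2\varepsilon$. The $j$-th state after $z$ has norm at most $(\kappa/2)^jg$. So the next episode also starts within $\varepsilon$ of $0$, and these bounds hold throughout. The $\mathsf{read}$ step contributes at most $2+\varepsilon$ to the gain, and the $\mathsf{shrink}$ steps contribute at most $1+O(\varepsilon)$. The gain of the episode is therefore at most
\[
3+\|b\|+g+O(\varepsilon)\le5+O(\varepsilon).
\]

Call the episode \emph{good} if $\|b\|\ge1-\tau\beta$ and $g\ge1-\tau\beta$. Any other episode has gain at most $5-\tau\beta+O(\varepsilon)$. In a good episode, \eqref{eq:flat} and $\varepsilon\le\tau\beta$ give $\|b_\perp\|=O(\tau)$. The parallelogram law gives
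\[
\|z-\omega_\pm/2\|^2=2\|z\|^2+\tfrac12-g^2=O(\tau).
\]
Suppose that both episodes of an edge $vw$ are good, with outputs $b,z$ and $b',z'$. They use the same action $\mathsf{edge}_{vw}$, so
\[
\|b-b'\|\ge(2/\kappa)\|z-z'\|\ge\sqrt3-O(\sqrt\tau).
\]
Let $p_v$ be the planar component of the first output of $\mathsf{read}_v$. All outputs of this action are within $O(\varepsilon)$ of each other. So $p_v$ and $p_w$ have norms $1\pm O(\tau)$, and they form an angle of at least $2\pi/3-O(\sqrt\tau)$.

Cut the plane into three equal sectors with a uniformly random rotation. Color $v$ by the sector containing $p_v$, arbitrarily if $p_v=0$. An edge with two good episodes is monochromatic with probability $O(\sqrt\tau)$, which is at most $\mu/2$ for small $\tau$. Every coloring leaves at least a $\mu$ fraction of the edges monochromatic. Hence at least $\mu|E|/2$ episodes are not good, and
\[
V(\kappa)\ge-|E|\big(10+O(\varepsilon)-\mu\tau\beta/2\big)>-|E|(10-2\varepsilon)
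\]
when $c_2$ is small enough.

Together with \eqref{eq:yes}, this shows that comparing a $\kappa$-tight bound with $-|E|(10-2\varepsilon)$ separates YES from NO instances. Since $\ln\kappa=\Omega(\beta)=\Omega(a+\sqrt a)$, the proof of Theorem~\ref{thm:hard} is complete. \qed

\end{document}
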